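# Sharp High-Dimensional Thresholds for the Subspace-Constrained Tyler's Estimator with Gaussian Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The subspace-constrained Tyler's estimator (STE) can recover a subspace when the dimension-scaled ratio of inliers to outliers is below 1, the threshold of Tyler's M-estimator (TME). We determine how far below. We work in the noiseless Gaussian generalized haystack model, with sample size tending to infinity. We take the worst case over all inlier covariances and all outlier covariances of condition number at most $\kappa>1$. When the dimension and codimension of the subspace are large, STE with shrinkage parameter $\gamma$ and TME initialization has the exact threshold

$$\max\Big\{\gamma,\ 1-\frac{1}{\kappa+(\kappa-1)^2/(1-\gamma)}\Big\}.$$

With its default initialization the threshold is $\max\{\gamma,\kappa-1\}$, which is worse than that of TME when $\kappa>2$. From either initialization, no order-preserving modification of the eigenvalues in Tyler's iteration with controlled condition number can go below $1-1/\kappa$. This limit is attained, for small $\gamma$ and TME initialization, by deleting the averaging step from STE.

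## 1. Introduction

High-dimensional data often contain a group of points on a low-dimensional subspace together with many unrelated points. Principal component analysis is easily misled by the latter, and Robust Subspace Recovery (RSR) seeks methods that are not [7]. Suppose that $n_1$ inliers lie on a $d$-dimensional subspace of $\mathbb R^D$ and that there are $n_0$ outliers. A basic measure of difficulty is the dimension-scaled signal-to-noise ratio

$$\text{DS-SNR}=\frac{n_1/d}{n_0/(D-d)}.$$

Zhang [15] proved that Tyler's M-estimator (TME) [13] recovers the subspace from data in general position when DS-SNR $>1$. Lerman and Zhang [9] settled the boundary case. Below 1, Hardt and Moitra [4] proved that a gap version of the problem is Small Set Expansion hard.

Yu, Zhang and Lerman [14] introduced the subspace-constrained Tyler's estimator (STE) to go below 1 on structured data. At each step of Tyler's iteration, STE averages the bottom $D-d$ eigenvalues and multiplies them by $\gamma<1$. Their Theorem 2 concerns the generalized haystack model [10] with Gaussian inliers and outliers. It gives a number $\eta<1$ such that STE, initialized by TME, succeeds when DS-SNR $\ge\eta$.

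This $\eta$ depends on four quantities: the condition numbers of the inliers and of the outliers, a lower bound on $\gamma$, and the relative codimension. It tends to 1 when any one of them degenerates. Lerman and Zhang [8] give the proofs, along with refined basin conditions, convergence factors and bounds under noise. All these results are sufficient conditions that require a good initialization. Global convergence is known, under deterministic conditions, for a different reweighting method [6]. We are not aware of an earlier lower bound on $\eta$.

This work finds the best possible $\eta$ in the same asymptotic model, for large dimension and codimension and worst-case inlier covariance. It is an explicit function of $\gamma$ and the outlier condition number $\kappa$, and $1-\eta$ has order $(1-\gamma)/\kappa^2$. A gain of this order is guaranteed for every $d$ and every codimension at least 3. Thus three of the four dependencies can be removed. The fourth is unavoidable, even for isotropic inliers.

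In the same high-dimensional setting we find the exact threshold for the default initialization. We also address a direction proposed in [14], namely other adaptations of TME to RSR. For a broad class of eigenvalue modifications, initialized by the identity or by TME, the best threshold is $1-1/\kappa$. The averaging step is what reduces the gain of STE from $1/\kappa$ to order $1/\kappa^2$.

In what follows, §2 describes the algorithms, §3 states the results, §4 constructs the hard instances and §5 concludes. The remaining proofs are in the supplementary material.

## 2. STE and Related Iterations

### 2.1. Notation

The underlying $d$-subspace is $L_*$, and $m=D-d$. We write $P_L$ for the orthogonal projector onto $L$ and set $Q=P_{L_*^\perp}$. The largest principal angle is $\angle(L,L_*)$, and $S(L)$ is the sum of the sines of all principal angles between $L$ and $L_*$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\|\cdot\|$ is the spectral norm.

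For $\Omega\succ0$, let

$$M(\Omega)=\frac1{n_0}\sum_{x\text{ inlier}}\frac{xx^\top}{x^\top\Omega x},\qquad R(\Omega)=\frac1{n_0}\sum_{y\text{ outlier}}\frac{yy^\top}{y^\top\Omega y},\qquad Z(\Omega)=M(\Omega)+R(\Omega).$$

For $M\succeq0$ of rank $d$ and $R\succ0$, define the *deficiency*

$$\Delta(M,R)=d-\operatorname{tr}\big((M+R)^{-1}M\big)=\sum_{i=1}^d\frac1{1+\lambda_i(R^{-1}M)}.$$

It decreases in $M$ and increases in $R$. For $\omega\ge1$, we have $\Delta(M/\omega,R)=\Delta(M,\omega R)\le\omega\Delta(M,R)$.

### 2.2. TME and STE

TME is the solution, up to scale, of $\Sigma\propto Z(\Sigma^{-1})$. STE starts from $\Sigma^{(0)}\succ0$. At step $k$ it computes $Z^{(k)}=Z((\Sigma^{(k-1)})^{-1})$, with eigenvalues $z_1\ge\dots\ge z_D$. It forms $\Sigma^{(k)}$ with the same eigenvectors and with eigenvalues

$$z_1,\dots,z_d,\ \gamma\beta,\dots,\gamma\beta,\qquad\text{where }\ \beta=\frac1m\sum_{j>d}z_j .$$

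The estimate $L^{(k)}$ is the span of the top $d$ eigenvectors. Rescaling an iterate has no effect on the estimates. The default initialization is $\Sigma^{(0)}=I$, and TME+STE denotes initialization by TME.

### 2.3. Spectral Rules and Unaveraged STE

A *spectral rule with bound $G$* runs the same iteration, but may give $\Sigma^{(k)}$ any eigenvalues satisfying

$$\psi_1\ge\dots\ge\psi_D>0,\qquad \psi_1/\psi_D\le G(z_1/z_D).$$

Here $\psi_j$ replaces $z_j$, and $G$ is a nondecreasing function that does not depend on the dimension, the sample or $k$. The $\psi_j$ may depend on $k$ and on the data in any way.

Tyler's iteration, its linear shrinkage toward the identity, and STE are spectral rules. So is *unaveraged STE* (USTE), which uses

$$z_1,\dots,z_d,\ \gamma z_{d+1},\dots,\gamma z_D .$$

## 3. Theory

**The model:** Inliers are i.i.d. $N(0,A)$ with $\operatorname{Im}(A)=L_*$, and outliers are i.i.d. $N(0,W)$ with $W\succ0$. Let $\kappa_{in}$ be the condition number of $A$ on $L_*$, and $\kappa_{out}$ that of $W$. The algorithms ignore the lengths of the points, so when $\kappa_{out}\le\kappa$ we assume

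$$I\preceq W\preceq\kappa I.$$

The model is fixed, and $N=n_0+n_1\to\infty$ with DS-SNR $\to s\in(0,\infty)$. "Eventually" means almost surely for all sufficiently large $N$.

An algorithm *recovers* $L_*$ if, eventually, $\angle(L^{(k)},L_*)\to0$ $r$-linearly in $k$. It *fails at angle* $\theta>0$ if, eventually, $\angle(L^{(k)},L_*)\ge\theta$ for all $k\ge1$. We consider TME initialization only for $s<1$.

**The thresholds:** For $\kappa\ge1$ and $0<\gamma<1$, define

$$\eta_I=\max\{\gamma,\kappa-1\},\qquad \eta_T=\max\Big\{\gamma,\ 1-\frac1{\kappa+(\kappa-1)^2/(1-\gamma)}\Big\}.$$

With $K=\kappa(\kappa-1-\gamma)_+$, we have $\eta_T=(\gamma+K)/(1+K)$. Therefore

$$s>\eta_T\iff s-\gamma>K(1-s),\tag{1}$$

and the same holds with both inequalities reversed.

**Lower bounds:** Below the thresholds, the iterates can stay almost orthogonal to a direction of $L_*$ forever.

**Theorem 1.** *Fix $\kappa>1$, $0<\gamma<1$, $s>0$ and $0<\theta<\pi/2$. In each case below there are models with $\kappa_{out}=\kappa$, limiting DS-SNR $s$, and arbitrarily large $d$ and $m/d$, in which the algorithm fails at angle $\theta$.*

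*(a) STE with $\Sigma^{(0)}=I$, if $s<\eta_I$.*

*(b) TME+STE, if $s<\eta_T$.*

*(c) Every spectral rule with a given bound $G$, initialized by $I$ or by TME, if $s<1-1/\kappa$.*

*In (a) and (b), failure holds simultaneously for all shrinkage parameters in $[\gamma,1]$, even if they vary between iterations.*

**Matching guarantees:** None of these three bounds can be raised.

**Theorem 2.** *Fix $\kappa\ge1$ and $0<\gamma<1$, and consider any model with $\kappa_{out}\le\kappa$.*

*(a) If $m\ge3$ and $s>\max\{\gamma,\frac{m}{m-2}\kappa-1\}$, then STE recovers $L_*$ from any fixed $\Sigma^{(0)}\succ0$. Here the inliers may be arbitrary points of $L_*$, provided that every $d$ of them are linearly independent.*

*(b) If $\eta_T<s<1$, then TME+STE recovers $L_*$ whenever $\min\{d,m\}\ge n_*$.*

*(c) If $\max\{\gamma,1-1/\kappa\}<s<1$, then TME+USTE recovers $L_*$ whenever $\min\{d,m\}\ge n_*$.*

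*The number $n_*$ depends only on $\kappa$, $\gamma$ and $s$.*

The resulting worst-case thresholds in high dimensions are as follows.

| Algorithm | Threshold | Value at $\kappa=10$, $\gamma=1/2$ |
|---|---|---|
| STE, default initialization | $\eta_I$ | $9$ |
| TME [14, 15] | $1$ | $1$ |
| TME+STE | $\eta_T$ | $171/172$ |
| TME+USTE | $\max\{\gamma,1-1/\kappa\}$ | $9/10$ |

**Small dimensions and isotropic inliers:** Since $\kappa^2/4\le1+K\le\kappa^2$, the gain $1-\eta_T$ lies between $(1-\gamma)/\kappa^2$ and $4(1-\gamma)/\kappa^2$. A gain of this order does not require large dimensions, and its limitation does not require ill-conditioned inliers.

**Theorem 3.** *Let $0<\gamma<1$.*

*(a) If $m\ge3$, $\kappa_{out}\le\kappa$ and $1-10^{-4}(1-\gamma)/\kappa^2\le s<1$, then TME+STE recovers $L_*$, for every $d$ and $A$.*

*(b) If $\kappa$ is sufficiently large in terms of $\gamma$, and $0<s\le1-7(1-\gamma)/\kappa^2$, then there are models with $\kappa_{in}=1$, $\kappa_{out}=\kappa$, and arbitrarily large $d$ and $m/d$, in which TME+STE fails at some positive angle.*

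**Choice of $\gamma$ and of the initialization:** In high dimensions there are three regimes. If $\kappa\le1+\gamma$, both initializations have threshold $\gamma$. If $1+\gamma<\kappa<2$, both improve on TME, and TME initialization is the better one. If $\kappa>2$, default STE fails on some datasets that TME solves.

Decreasing $\gamma$ lowers $\eta_T$, but only to $1-1/(\kappa^2-\kappa+1)$. By the last sentence of Theorem 1, selecting $\gamma$ from a fixed finite list, as in [14, Algorithm 2], cannot pass this limit.

Our lower bounds concern these iterations. They do not assert that the instances are hard for all efficient algorithms.

## 4. Hard Instances

### 4.1. Reduction to a Scalar Iteration

In high dimensions the reweighted covariance is close to $tA+W$ for a single number $t$. Related concentration of the weights of scatter M-estimators appears in [2, 11]. The version we need is proved in §A.2.

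**Lemma 1.** *Fix $s,\kappa,\Lambda$ and $G_0$. Consider a sequence of models with $d\to\infty$, $d/m\to0$, $P_{L_*}\preceq A\preceq\Lambda I$ and $I\preceq W\preceq\kappa I$. There are numbers $\epsilon\to0$ along this sequence such that, in each sufficiently large model, the following hold eventually.*

*(a) For all $\Omega\succ0$ with condition number at most $G_0$,*

$$\big\|\operatorname{tr}(\Omega W)Z(\Omega)-(t(\Omega)A+W)\big\|\le\epsilon,\qquad t(\Omega)=\frac{sd}{m}\,\frac{\operatorname{tr}(\Omega W)}{\operatorname{tr}(\Omega A)}.$$

*(b) If $s<1$, a multiple of TME is within $\epsilon$ of $t_1A+W$, where $t_1$ is deterministic and $\Delta(t_1A,W)/d\to1-s$.*

Take $n\times n$ matrices $A_0$ and $W_0$. Assume that $I\preceq W_0\preceq\kappa I$, and that $A_0\succeq0$ has rank $d_0<n$ and nonzero eigenvalues in $[1,\Lambda]$. For large $j$, form the model

$$A=(A_0\otimes I_j)\oplus0,\qquad W=(W_0\otimes I_j)\oplus I,\qquad d=d_0j,\quad m=j^2.$$

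Let $Z_t=tA_0+W_0$, and let $\Pi_t$ project onto its bottom $n-d_0$ eigenvectors. Define

$$\Omega_t=\Pi_t+\gamma Z_t^{-1}(I-\Pi_t),\qquad f(t)=\frac{sd_0}{\operatorname{tr}(\Omega_tA_0)}.$$

The *starting value* is $sd_0/\operatorname{tr}A_0$ for the default initialization. For TME initialization it is the unique root of $\Delta(tA_0,W_0)=d_0(1-s)$.

**Lemma 2.** *Let $t_+$ exceed the starting value, and put $J=[s/(2\Lambda),t_+]$. Suppose that $\lambda_{d_0}(Z_t)>\lambda_{d_0+1}(Z_t)$ and $f(t)<t_+$ for all $t\in J$. Then, for each $\zeta>0$ and all large $j$, the following holds eventually. Every STE iterate $L^{(k)}$ is within angle $\zeta$ of the top $d$-eigenspace of $tA+W$ for some $t\in J$. This holds for all sequences of shrinkage parameters in $[\gamma,1]$.*

*Proof.* Since $\Omega_t\preceq I$, we have $f\ge s/\Lambda$. Both starting values are also at least $s/\Lambda$. For TME this follows from $sd_0=\operatorname{tr}(Z_t^{-1}tA_0)\le t\Lambda d_0$.

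Apply Lemma 1 with $G_0=2(t_+\Lambda+\kappa)/\gamma$. We show by induction that a multiple $Z$ of $Z^{(k)}$ is within $\epsilon$ of $tA+W$ for some $t\in J$. For $k=1$ this is Lemma 1, because the starting value is interior to $J$.

The $d$-th eigengap of $tA+W$ equals the $d_0$-th eigengap of $Z_t$, so it is bounded below on $J$. The mean of the bottom $m$ eigenvalues is $1+O(d/m)$. By the inequalities of Weyl and Davis–Kahan [1], the rescaled inverse of the update,

$$\Omega=P_{L^{(k)\perp}}+\gamma\beta Z^{-1}P_{L^{(k)}},$$

is within $o(1)$ of $(\Omega_t\otimes I_j)\oplus I$ as $j\to\infty$, uniformly in $t\in J$.

Hence its condition number is at most $G_0$, $\operatorname{tr}(\Omega W)/m=1+o(1)$, and $t(\Omega)=f(t)+o(1)$. The set $f(J)$ is a compact subset of the interior of $J$, so Lemma 1(a) closes the induction. Davis–Kahan then gives the angle bound.

The estimates are uniform over shrinkage parameters in $[\gamma,1]$. Increasing the parameter decreases $f$ and preserves $f\ge s/\Lambda$. ∎

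### 4.2. Weak Inlier Directions: Proof of Theorem 1(a), (b)

We hide a fraction $p$ of the inlier directions beneath equally many strong outlier directions. Let $p\in(0,1)$ be rational and $\Lambda>1$. On three blocks of integer sizes $pd_0$, $(1-p)d_0$ and $pd_0$, set

$$A_0=\operatorname{diag}(I,\Lambda I,0),\qquad W_0=\operatorname{diag}(I,I,\kappa I).$$

For $0<t\le t_+<\kappa-1$, the eigenvalues of $Z_t$ are $1+t$, $1+\Lambda t$ and $\kappa$. The first is strictly the smallest. Thus the gap condition holds, and the top eigenspace is orthogonal to the first block, which lies in $L_*$.

The function

$$f(t)=\frac{s}{p+\gamma(1-p)\Lambda/(1+\Lambda t)}$$

is increasing. So $f<t_+$ on $J$ provided that

$$s<pt_++\gamma(1-p)\frac{\Lambda t_+}{1+\Lambda t_+}.$$

The default starting value is $s/(p+(1-p)\Lambda)$, which is below $t_+$ for large $\Lambda$. The TME starting value is below $t_+$ exactly when

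$$\frac p{1+t_+}+\frac{1-p}{1+\Lambda t_+}<1-s.$$

Taking $t_+$ close to $\kappa-1$ and $\Lambda$ large, it suffices to find $p$ with

$$s<\gamma+p(\kappa-1-\gamma)\qquad\text{and, for TME initialization,}\qquad p<\kappa(1-s).\tag{2}$$

If $s<\gamma$, any small $p$ works. If $\gamma\le s<\kappa-1$, the first condition holds for $p$ close to 1. This proves (a).

Suppose that $\gamma\le s<\eta_T$. Then $K>0$ and $1+K=(\kappa-1)^2+\kappa(1-\gamma)$, so

$$\eta_T-\gamma=(\kappa-1-\gamma)\frac{\kappa(1-\gamma)}{1+K}\le\kappa-1-\gamma.$$

Together with (1), this gives

$$\frac{s-\gamma}{\kappa-1-\gamma}<\min\{1,\kappa(1-s)\}.$$

Any rational $p$ between these two numbers satisfies (2). This proves (b). ∎

### 4.3. Isotropic Inliers: Proof of Theorem 3(b)

Let $n=2$, $A_0=e_1e_1^\top$ and $W_0=I+(\kappa-1)vv^\top$, where $v=(1,\sqrt2)^\top/\sqrt3$. The matrix $Z_t$ has distinct eigenvalues. Its top eigenvalue $z(t)$ increases with $t$. The angle $\theta(t)\in(0,\pi/2)$ between its top eigenvector and $e_1$ decreases, since

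$$\cot2\theta(t)=\frac{3t-(\kappa-1)}{2\sqrt2(\kappa-1)}.$$

Therefore $f(t)=s/(\sin^2\theta+\gamma\cos^2\theta/z)$ is increasing.

Put $t_+=3\kappa^2/(14(1-\gamma))$. Since $e_1^\top W_0^{-1}e_1>2/3$, the TME starting value satisfies

$$\frac{s}{(1-s)\,e_1^\top W_0^{-1}e_1}<\frac3{2(1-s)}\le t_+.$$

As $\kappa\to\infty$, we have $\theta(t_+)\sim\sqrt2\kappa/(3t_+)$ and $z(t_+)\sim t_+$. Hence

$$t_+\Big(\sin^2\theta(t_+)+\frac{\gamma\cos^2\theta(t_+)}{z(t_+)}\Big)\longrightarrow\frac{28}{27}(1-\gamma)+\gamma>1.$$

Thus, for large $\kappa$, $f(t_+)<t_+$ for every $s<1$. Lemma 2 gives failure at angle $\theta(t_+)/2$. ∎

### 4.4. All Spectral Rules: Proof of Theorem 1(c)

Let $A=P_{L_*}$, $W=P_{L_*}+\kappa Q$ and $m=d^2$. Since $s<1-1/\kappa$, we can choose $t_+$ with

$$\max\{s\kappa,\ s/(1-s)\}<t_+<\kappa-1.$$

Apply Lemma 1 with $G_0=G(2\kappa)$. We claim that, for large $d$, a multiple of each $Z^{(k)}$ is within $\epsilon$ of $tA+W$ for some $t\in[0,t_+]$. For $k=1$, the two initializations give $t=s\kappa+o(1)$ and $t=s/(1-s)+o(1)$.

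Assume the claim for $k$. Then $Z^{(k)}$ has condition number at most $2\kappa$. The projector $B$ onto its bottom $d$ eigenvectors satisfies $\|B-P_{L_*}\|=O(\epsilon)$.

Let $\Omega=(\Sigma^{(k)})^{-1}$ and $w=1/\psi_{m+1}$. Since the rule preserves order, $\Omega\succeq wB$ and $\operatorname{tr}\Omega\le w(m+G_0d)$. Hence

$$t(\Omega)\le\frac{sd}{m}\cdot\frac{\kappa w(m+G_0d)}{wd(1-O(\epsilon))}=s\kappa+o(1)<t_+,$$

which proves the claim. Each $L^{(k)}$ is orthogonal to $\operatorname{Im}(B)$, so its angle with $L_*$ is $\pi/2-O(\epsilon)$. ∎

## 5. Conclusions

In the asymptotic Gaussian haystack model with large dimension and codimension, the worst-case reach of STE is determined by $\gamma$ and the condition number of the outliers. With TME initialization its gain over TME has order $(1-\gamma)/\kappa^2$. Removing the averaging step, with $\gamma\le1-1/\kappa$, raises the gain to $1/\kappa$. This is optimal among spectral rules started from the identity or from TME. The price is that USTE uses a full eigendecomposition.

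Open directions include: • Exact thresholds in fixed dimensions. • Codimensions 1 and 2, which include fundamental matrix estimation and are not covered here. • Explicit sample sizes and noisy inliers. • An experimental comparison of STE and USTE.

## References

[1] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[2] L. Dümbgen. On Tyler's M-functional of scatter in high dimension. *Ann. Inst. Statist. Math.*, 50, 1998.

[3] L. Dümbgen, M. Pauly and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 9, 2015.

[4] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[5] R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Ann. Math. Statist.*, 40, 1969.

[6] G. Lerman, K. Li, T. Maunu and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.

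[7] G. Lerman and T. Maunu. An overview of robust subspace recovery. *Proc. IEEE*, 106, 2018.

[8] G. Lerman and T. Zhang. Theoretical guarantees for the subspace-constrained Tyler's estimator. arXiv:2403.18658.

[9] G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782.

[10] T. Maunu, T. Zhang and G. Lerman. A well-tempered landscape for non-convex robust subspace recovery. *JMLR*, 20, 2019.

[11] D. Morales-Jimenez, R. Couillet and M. R. McKay. Large dimensional analysis of robust M-estimators of covariance with outliers. *IEEE Trans. Signal Process.*, 63, 2015.

[12] Y. Sun, P. Babu and D. P. Palomar. Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions. *IEEE Trans. Signal Process.*, 64, 2016.

[13] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15, 1987.

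[14] F. Yu, T. Zhang and G. Lerman. A subspace-constrained Tyler's estimator and its applications to structure from motion. *CVPR*, 2024.

[15] T. Zhang. Robust subspace recovery by Tyler's M-estimator. *Information and Inference*, 5, 2016.

# Supplementary Material

## A. Remaining Proofs

Besides standard matrix inequalities [1], we use two published facts.

- **Uniform law of large numbers [5].** If an integrand is continuous in a parameter from a compact set and has an integrable envelope, its sample averages converge uniformly, almost surely.
- **Consistency of TME [3].** Suppose that a distribution on $\mathbb R^D\setminus\{0\}$ gives each nonzero proper subspace $V$ mass less than $\dim(V)/D$. Then $\Sigma=D\,\mathbb E[xx^\top/x^\top\Sigma^{-1}x]$ has a positive definite solution, unique up to scale. Along any sequence of distributions on $\mathbb R^D\setminus\{0\}$ converging weakly to it, the normalized solutions exist from some index on and converge to this solution.

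### A.1. Gaussian Averages

For $x\sim N(0,C)$, let $\Phi_C(\Omega)=\mathbb E[xx^\top/x^\top\Omega x]$. For $y\sim N(0,W)$, let $c(\Omega)=\mathbb E[1/y^\top\Omega y]$.

**Lemma 3.** *(a) Let $C\succeq0$ have rank $n\ge1$, let $\Omega\succ0$, and put $H=C^{1/2}\Omega C^{1/2}$. Then*

$$\frac{1+2/n}{\operatorname{tr}H+2\|H\|}\,C\ \preceq\ \Phi_C(\Omega)\ \preceq\ \mathbb E\Big[\frac1{x^\top\Omega x}\Big]C\ \preceq\ \frac{C}{\operatorname{tr}H-2\|H\|},$$

*where the upper bounds assume $\operatorname{tr}H>2\|H\|$.*

*(b) If $0\preceq\Omega\preceq I$ and $\operatorname{tr}\Omega>2$, then*

$$\Big(1-\frac2{\operatorname{tr}\Omega}\Big)c(\Omega)\,I\preceq\Phi_W(\Omega)\preceq c(\Omega)\,W.$$

*Proof.* Up to a scalar, $x=C^{1/2}\vartheta$ with $\vartheta$ uniform on the unit sphere of $\operatorname{Im}(C)$. For a unit vector $u$ in that space, Cauchy–Schwarz gives

$$\mathbb E\frac{(u^\top\vartheta)^2}{\vartheta^\top H\vartheta}\ge\frac{(\mathbb E(u^\top\vartheta)^2)^2}{\mathbb E[(u^\top\vartheta)^2\,\vartheta^\top H\vartheta]}=\frac{1+2/n}{\operatorname{tr}H+2u^\top Hu}.\tag{3}$$

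This is the lower bound in (a).

Let $h_i=\lambda_i(H)$ and $g(v)=\prod_i(1+2vh_i)^{-1/2}$. The identity $1/q=\int_0^\infty e^{-vq}dv$ gives the standard formulas

$$\mathbb E\frac1{x^\top\Omega x}=\int_0^\infty g(v)\,dv,\qquad\Phi_C(\Omega)=\int_0^\infty C^{1/2}(I+2vH)^{-1}C^{1/2}g(v)\,dv.\tag{4}$$

They also hold for singular $\Omega$ when $H$ has rank at least 3. Concavity of the logarithm gives

$$g(v)\le(1+2v\|H\|)^{-\operatorname{tr}H/(2\|H\|)}.$$

Integration proves the upper bounds in (a).

In (b), the rank is at least 3. The matrix in the integrand of (4) is $(W^{-1}+2v\Omega)^{-1}$, which lies between $(1+2v)^{-1}I$ and $W$. Since $h_i\ge\lambda_i(\Omega)$ and $\lambda_i(\Omega)\le1$, integration by parts gives

$$c(\Omega)=\int_0^\infty g(v)\sum_i\frac{vh_i}{1+2vh_i}\,dv\ \ge\ \operatorname{tr}\Omega\int_0^\infty\frac{v\,g(v)}{1+2v}\,dv.$$

Hence $\int_0^\infty g(v)(1+2v)^{-1}dv\ge(1-2/\operatorname{tr}\Omega)\,c(\Omega)$. ∎

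For $0<\xi<1$, let $\mathcal K_\xi=\{\Omega:\xi Q\preceq\Omega\preceq I\}$.

**Lemma 4.** *(a) Fix $s'<s$. Eventually, for all $\Omega\succ0$ and with $H=A^{1/2}\Omega A^{1/2}$,*

$$mM(\Omega)\succeq\frac{s'(d+2)}{\operatorname{tr}H+2\|H\|}\,A.$$

*(b) Let $m\ge3$, and fix $\xi$ and $\epsilon>0$. Eventually, for all $\Omega\in\mathcal K_\xi$,*

$$(1-\epsilon)\Phi_W(\Omega)\preceq R(\Omega)\preceq(1+\epsilon)\Phi_W(\Omega).$$

*(c) Let $m\ge3$, and fix $\xi$, $\tau>2$ and $\omega>\tau/(\tau-2)$. Eventually, each $\Omega\in\mathcal K_\xi$ with $\operatorname{tr}\Omega\ge\tau$ admits a number $h\ge1/c(\Omega)$ with $I\preceq hR(\Omega)\preceq\omega W$.*

*Proof.* For (a), apply the inequality in (3) to the empirical distribution. The second and fourth empirical moments of $\vartheta$ converge. The error in the denominator is $o(1)\operatorname{tr}H$, uniformly in $u$ and $H$. Also $n_1/n_0\to sd/m$.

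For (b), the envelope $\|y\|^2/(\xi\|Qy\|^2)$ is integrable when $m\ge3$. The convergence is therefore uniform on $\mathcal K_\xi$. The error is multiplicative because $\Phi_W(\Omega)\succeq\Phi_W(I)\succ0$.

For (c), take $h=\omega'/c(\Omega)$ with $\tau/(\tau-2)<\omega'<\omega$, and combine (b) with Lemma 3(b). ∎

### A.2. The TME Initialization

**Lemma 5.** *Let $s<1$, $m\ge3$ and $\omega>m/(m-2)$. There is a deterministic $t_1>0$ with*

$$\Delta(t_1A,W)\le\frac{(d+2)(1-s)m}{sd+m}\tag{5}$$

*for which the following holds eventually. TME exists, and under TME initialization a multiple of $Z^{(1)}$ has inlier and outlier parts satisfying*

$$M\succeq t_1A,\qquad W\preceq R\preceq\omega W.$$

*If $sd>4$, then also $M\preceq\omega\frac{sd}{sd-4}t_1A$.*

*Proof.* The limiting inlier fraction is $\alpha=sd/(sd+m)<d/D$. A proper subspace has mass $\alpha$ if it contains $L_*$ and mass zero otherwise. So the population TME exists and satisfies $\Sigma=M_1+R_1$, where

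$$M_1=\alpha D\,\Phi_A(\Sigma^{-1}),\qquad R_1=(1-\alpha)D\,\Phi_W(\Sigma^{-1}).$$

TME is equivariant under invertible linear maps, so we may temporarily take $W=I$. By uniqueness, $\Sigma$ is invariant under all orthogonal maps that fix $L_*$ pointwise. It is thus block diagonal, and we scale it to equal $I$ on $L_*^\perp$.

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. By (4),

$$\frac{u^\top R_1u}{\lambda}=(1-\alpha)D\int_0^\infty\frac{g(v)}{\lambda+2v}\,dv.$$

The right side strictly decreases in $\lambda$. The left side is at most 1, and equals 1 when $u\perp L_*$. Hence every $\lambda\ge1$. Lemma 3(b), applied to $\Sigma^{-1}$, shows that $R_1$ has condition number at most $m/(m-2)$.

Return to the original coordinates and rescale so that $W\preceq R_1\preceq\frac m{m-2}W$. Let $t_1$ be the largest number with $M_1\succeq t_1A$, and put $H=A^{1/2}\Sigma^{-1}A^{1/2}$. Since $\Sigma\succeq t_1A+W$,

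$$t_1\|H\|\le1,\qquad t_1\operatorname{tr}H\le d-\Delta(t_1A,W).$$

Lemma 3(a) and the maximality of $t_1$ give

$$t_1(\operatorname{tr}H+2\|H\|)\ge\alpha D(1+2/d).$$

Thus $\Delta(t_1A,W)\le(d+2)(1-\alpha D/d)$, which is (5).

The same inequalities give $t_1(\operatorname{tr}H-2\|H\|)\ge\alpha D-4$. Since $\alpha D\ge sd$, Lemma 3(a) yields $M_1\preceq\frac{sd}{sd-4}t_1A$ when $sd>4$.

By consistency of TME and the uniform law of large numbers, the suitably scaled sample parts converge to $M_1$ and $R_1$. Multiplying both by a fixed number slightly above 1 gives the stated bounds. ∎

*Proof of Lemma 1.* For (a), the ratio $\|H\|/\operatorname{tr}H$ is at most $G_0\Lambda/d$ when $C=A$, and at most $G_0\kappa/D$ when $C=W$. Lemma 3(a) gives $\operatorname{tr}(\Omega C)\Phi_C(\Omega)=C+o(1)$ in both cases. Also, $t(\Omega)\le sG_0\kappa D/m$ is bounded. Now use the uniform law of large numbers on $\{I/G_0\preceq\Omega\preceq I\}$.

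For (b), use Lemma 5 with $\omega=m/(m-3)$. The fixed-point equation shows that $Z^{(1)}$ is proportional to TME and that $\Delta(M,R)=d-n_1D/N$. As $N\to\infty$, the latter tends to $d(1-s)m/(sd+m)$.

The two-sided bounds on $M$ and $R$ now give $\Delta(t_1A,W)/d\to1-s$. Since $\Delta(t_1A,W)\le d\kappa/t_1$, the numbers $t_1$ are bounded. Hence $M+R=t_1A+W+o(1)$. ∎

### A.3. One Step of the Iteration

In this subsection $Z=M+R$, where $M\succeq0$ has image $L_*$. Let $\Omega^+$ be $\gamma$ times the inverse of the STE or USTE update of $Z$. Its eigenvalues are $\gamma/z_j$ for $j\le d$. For $j>d$ they are $1/\beta$ for STE and $1/z_j$ for USTE. In both cases

$$\operatorname{tr}(\Omega^+Z)=\gamma d+m.$$

All the exact constants come from bounding the inliers' part of this trace. Define

$$a(\sigma)=(\gamma d+m)\frac{\sigma d}{\sigma d+m}=\gamma d+(\sigma-\gamma)\frac{dm}{\sigma d+m}.$$

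**Lemma 6.** *Suppose that $I\preceq R\preceq\hat\kappa I$. Put $\nu=\max\{\gamma,\hat\kappa-1\}$ for STE and $\nu=\max\{\gamma,1-1/\hat\kappa\}$ for USTE.*

*(a) For STE, $\operatorname{tr}(\Omega^+M)\le a(\nu)$.*

*(b) For both rules, $\operatorname{tr}(\Omega^+M)\le\gamma d+\hat\kappa(\nu-\gamma)\Delta(M,R)$.*

*(c) For both rules, $\Omega^+\in\mathcal K_{\gamma/\hat\kappa^2}$, $\operatorname{tr}\Omega^+\ge m/\hat\kappa$ and $\Omega^+\preceq\hat\kappa Z^{-1}$.*

*Proof.* Let $(z_j,u_j)$ be the eigenpairs of $Z$. All $z_j\ge1$. Since $M$ vanishes on $L_*^\perp$, we have $z_j\le\hat\kappa$ for $j>d$.

Since $M\preceq Z-I$, the matrix $(Z-I)^{-1/2}M(Z-I)^{-1/2}$, defined with pseudoinverses, has norm at most 1 and rank at most $d$. Its diagonal entries $p_j\ge0$ in the basis $(u_j)$ therefore satisfy

$$u_j^\top Mu_j=p_j(z_j-1),\qquad\sum_jp_j\le d.$$

Put $\bar p=\sum_{j>d}p_j\le d$. Then

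$$\Delta(M,R)=d-\sum_jp_j(1-1/z_j)\ge\sum_j\frac{p_j}{z_j}\ge\frac{\bar p}{\hat\kappa}.\tag{6}$$

The indices $j\le d$ contribute at most $\gamma(d-\bar p)$ to $\operatorname{tr}(\Omega^+M)$. For USTE the other indices contribute at most $\nu\bar p$, so (6) gives (b).

For STE, let $r=\sum_{j>d}u_j^\top Mu_j$. Then $r\le\nu\bar p$, and $m\beta\ge m+r$ because $R\succeq I$. The other indices contribute $r/\beta\le m\nu\bar p/(m+\nu\bar p)$. Consequently

$$\operatorname{tr}(\Omega^+M)-\gamma d\le\frac{m\nu\bar p}{m+\nu\bar p}-\gamma\bar p\le(\nu-\gamma)\frac{m\bar p}{m+\nu\bar p}.$$

The last expression increases in $\bar p$, which gives (a). It is at most $(\nu-\gamma)\bar p$, which with (6) gives (b).

For (c), the eigenvalue bounds give $\Omega^+\preceq I$, $\operatorname{tr}\Omega^+\ge m/\hat\kappa$, and

$$(\gamma/\hat\kappa)Z^{-1}\preceq\Omega^+\preceq\hat\kappa Z^{-1}.$$

Finally, $\|QZQ\|\le\hat\kappa$ implies $Z^{1/2}QZ^{1/2}\preceq\hat\kappa I$, that is, $Z^{-1}\succeq Q/\hat\kappa$. ∎

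The nonzero eigenvalues of $P_{L^\perp}-Q$ are plus and minus the nonzero sines of the principal angles. Hence, for any $d$-subspace $L$ and any $B\succeq0$,

$$|\operatorname{tr}((P_{L^\perp}-Q)B)|\le\|B\|\,S(L).\tag{7}$$

**Lemma 7.** *Suppose that $0\preceq R\preceq\ell I$ with $\ell>0$, and let $L$ be a top $d$-eigenspace of $Z$. Then*

$$S(L)\le2\ell\sum_{i=1}^d\frac1{\lambda_i(M)+\ell},\qquad m\beta\le\operatorname{tr}(QR),\qquad\operatorname{tr}(P_{L^\perp}M)\le\ell S(L).$$

*Proof.* Let the columns of $V$ be the bottom $m$ eigenvectors. Their eigenvalues are at most $\ell$, so $(M+\ell I)V=ZV+(\ell I-R)V$ has norm at most $2\ell$. The quantity $S(L)$ is the nuclear norm of

$$P_{L_*}V=P_{L_*}(M+\ell I)^{-1}\cdot(M+\ell I)V.$$

This gives the first bound. The other two follow from $m\beta=\operatorname{tr}(P_{L^\perp}Z)\le\operatorname{tr}(QZ)=\operatorname{tr}(QR)$ and (7). ∎

### A.4. Proof of Theorem 2(a)

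For $k\ge1$, let $\Omega_k$ be $(\Sigma^{(k)})^{-1}$ scaled to have norm 1. It equals $\beta\Omega^+$ and acts as the identity on $L^{(k)\perp}$. In particular, $\operatorname{tr}\Omega_k\ge m$.

**The outlier part stays well conditioned.** Fix any $\omega>m/(m-2)$ and put $\hat\kappa=\omega\kappa$. Eventually, the outlier part of $Z^{(1)}$ has condition number at most a constant $\kappa_0$, because it converges to a positive definite matrix. Put $\xi=\gamma/\max\{\kappa_0,\hat\kappa\}^2$.

Apply Lemma 6(c) and Lemma 4(c), with $\tau=m$, alternately. Since $\beta\ge1$ in the scaling of Lemma 6, they show that for all $k\ge1$, $\Omega_k\in\mathcal K_\xi$ and $R(\Omega_k)$ has condition number at most $\hat\kappa$.

**An energy decreases by a fixed amount.** Choose $\omega$ so that $\nu=\max\{\gamma,\hat\kappa-1\}<s$. Let $D'=d+m/\gamma$ and

$$F(\Omega)=\frac1N\sum_x\log(x^\top\Omega x)-\frac1{D'}\log\det\Omega,$$

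where the sum is over all data points. For $\gamma=1$ this is Tyler's objective, and the majorization below is the one used for spiked covariances in [12].

Fix $k$ and put $Z=\frac1N\sum_xxx^\top/(x^\top\Omega_kx)$, so that $\operatorname{tr}(\Omega_kZ)=1$. Suppose that $\Omega$ has eigenvalues $0<w_1\le\dots\le w_d\le1=\dots=1$. The trace rearrangement inequality and the weighted AM–GM inequality give

$$\operatorname{tr}(\Omega Z)\ge\sum_{i\le d}w_iz_i+\frac m\gamma\,\gamma\beta\ge D'\Big(\det\Omega\cdot(\gamma\beta)^{m/\gamma}\prod_{i\le d}z_i\Big)^{1/D'}.$$

Equality holds at $\Omega_{k+1}$. Comparing with $\Omega_k$, and writing $T=\operatorname{tr}(\Omega_{k+1}Z)$, we get

$$\log T\le\frac1{D'}\log\frac{\det\Omega_{k+1}}{\det\Omega_k}.\tag{8}$$

The ratios $\rho_x=x^\top\Omega_{k+1}x/x^\top\Omega_kx$ have mean $T$. By Lemma 6(a), the inliers contribute a fraction $\alpha'\le\nu d/(\nu d+m)$ of their sum. Let $\alpha_N=n_1/N$. Jensen's inequality, applied separately to inliers and outliers, and Pinsker's inequality give

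$$\frac1N\sum_x\log\rho_x\le\log T+\alpha_N\log\frac{\alpha'}{\alpha_N}+(1-\alpha_N)\log\frac{1-\alpha'}{1-\alpha_N}\le\log T-2(\alpha_N-\alpha')^2.$$

Since $\alpha_N\to sd/(sd+m)>\nu d/(\nu d+m)$, this and (8) yield

$$F(\Omega_{k+1})\le F(\Omega_k)-\delta$$

for some $\delta>0$ that does not depend on $k$.

**Low energy forces recovery.** Fix the sample. Since every $d$ inliers are linearly independent, there is $c_1>0$ such that, for each unit $u\in L_*$, at most $d-1$ inliers satisfy $|u^\top x|<c_1$.

Let $\chi_k=\|P_{L_*}\Omega_kP_{L_*}\|$ and take $u$ to be a corresponding eigenvector. Then:

- some $n_1-d+1$ inliers satisfy $x^\top\Omega_kx\ge c_1^2\chi_k$;
- the other $d-1$ satisfy $x^\top\Omega_kx\ge\|x\|^2\det\Omega_k$, since $\Omega_k\preceq I$;
- every outlier satisfies $y^\top\Omega_ky\ge\xi\|Qy\|^2>0$.

Hence, for a constant $C$ that does not depend on $k$,

$$NF(\Omega_k)\ge(n_1-d+1)\log\chi_k+\Big(d-1-\frac N{D'}\Big)\log\det\Omega_k-C.$$

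The middle term is nonnegative when $N\ge(d-1)D'$. Thus $\chi_k\to0$ geometrically. Finally, $\Omega_k\succeq P_{L^{(k)\perp}}$ gives $\sin^2\angle(L^{(k)},L_*)\le\chi_k$. ∎

### A.5. Proof of Theorem 2(b), (c)

As in [8, 15], we show that the inlier part grows geometrically relative to the outlier part.

For $\omega>1$, put $\hat\kappa=\omega\kappa$, take $\nu$ from Lemma 6, and set

$$\sigma=\gamma+\omega^2\hat\kappa(\nu-\gamma)(1-s).$$

At $\omega=1$, the inequality $\sigma<s$ is (1) for STE. For USTE it is equivalent to $s>\max\{\gamma,1-1/\kappa\}$. We can therefore fix $\omega>1$ with $\omega^4\sigma<s$.

Choose $n_*$ so that $d,m\ge n_*$ implies

$$2\hat\kappa\le(\omega-1)\gamma d,\qquad2\kappa<(1-1/\omega)\,m/\hat\kappa.\tag{9}$$

These inequalities also give $1+2/d\le\omega$ and $\omega>\tau/(\tau-2)\ge m/(m-2)$, where $\tau=m/\hat\kappa>2$.

Take $t_1$ from Lemma 5 and put $t_k=t_1(s/(\omega^4\sigma))^{k-1}$. We claim that a multiple $Z$ of $Z^{(k)}$ has parts satisfying

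$$M\succeq t_kA,\qquad I\preceq R\preceq\omega W.\tag{10}$$

For $k=1$ this is Lemma 5. Assume it for $k$. Since $t_k\ge t_1$, (5) gives

$$\Delta(M,R)\le\omega\Delta(t_1A,W)\le\omega^2(1-s)\frac{dm}{sd+m}.$$

Lemma 6(b) and $\gamma\le\sigma<s$ then give

$$\operatorname{tr}(\Omega^+M)\le a(\sigma),\qquad\operatorname{tr}(\Omega^+R)\ge\gamma d+m-a(\sigma)=\frac{m\,a(\sigma)}{\sigma d}.$$

Let $H=A^{1/2}\Omega^+A^{1/2}$. Lemma 6(c) and $t_kA\preceq Z$ give $t_k\|H\|\le\hat\kappa$. Using $a(\sigma)\ge\gamma d$ and (9), we obtain

$$t_k(\operatorname{tr}H+2\|H\|)\le a(\sigma)+2\hat\kappa\le\omega\,a(\sigma).$$

By Lemmas 6(c) and 4(c), there is $h\ge1/c(\Omega^+)$ with $I\preceq hR(\Omega^+)\preceq\omega W$. By Lemma 3(a), (9) and (10),

$$h\ge\operatorname{tr}(\Omega^+W)-2\kappa\ge\frac{\operatorname{tr}(\Omega^+W)}\omega\ge\frac{\operatorname{tr}(\Omega^+R)}{\omega^2}\ge\frac{m\,a(\sigma)}{\omega^2\sigma d}.$$

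Lemma 4(a) with $s'=s/\omega$ now yields

$$hM(\Omega^+)\succeq\frac{s}{\omega^4\sigma}\,t_kA=t_{k+1}A.$$

This proves (10) for all $k$. By Lemma 7, $S(L^{(k)})\le2\hat\kappa d/(t_k\lambda_d(A))$, which tends to zero geometrically. ∎

### A.6. Proof of Theorem 3(a)

Put $\epsilon=1-s$, so that $\kappa^2\epsilon\le10^{-4}(1-\gamma)$. Take $t_1$ from Lemma 5 with $\omega=4$, and define

$$b=\operatorname{tr}(QW)/m\ge1,\qquad\ell=7\kappa/\sqrt b,\qquad\delta=\Delta(t_1A,I).$$

By (5) and $m\ge3$,

$$\delta\le(d+2)\epsilon,\qquad\delta\le2\epsilon m.$$

Normalize $\Omega_k$ as in §A.4. The first step of that proof does not use the condition on $s$. With $\omega=4$ and $\kappa_0=4\kappa$, it places all $\Omega_k$ in one set $\mathcal K_\xi$.

**The inlier update.** Suppose that a multiple of $Z^{(k)}$ is $Z=M+R$ with $M\succeq tA$. Put $r=\operatorname{tr}(P_{L^{(k)\perp}}M)$ and $H=A^{1/2}\Omega_kA^{1/2}$.

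We have $\Omega_k\preceq\gamma\beta Z^{-1}+P_{L^{(k)\perp}}$, and $tA^{1/2}Z^{-1}A^{1/2}$ has rank $d$ and norm at most 1. Hence

$$t(\operatorname{tr}H+2\|H\|)\le(d+2)\gamma\beta+3r.$$

Lemma 4(a) with $s'=1-2\epsilon$ gives

$$mM(\Omega_k)\succeq\frac{(1-2\epsilon)\,t}{\gamma\beta+3r/(d+2)}\,A.\tag{11}$$

**The outlier update.** We claim that

$$S(L^{(k)})\le70\kappa\sqrt b\,\delta\quad\Longrightarrow\quad mR(\Omega_k)\preceq\ell I.\tag{12}$$

Let $h_1,\dots,h_m\ge1$ be the eigenvalues of $W$ compressed to $L^{(k)\perp}$, and let $T$ be their sum. By (7),

$$T\ge mb-140\kappa^2\epsilon m\sqrt b\ge mb/2.$$

Since $\Omega_k\succeq P_{L^{(k)\perp}}$, (4) gives

$$c(\Omega_k)\le\int_0^\infty\prod_{i\le m}(1+2vh_i)^{-1/2}dv.$$

If $b<4$, this yields $mc(\Omega_k)\le m/(m-2)\le6/\sqrt b$.

If $b\ge4$, then $T-m\ge mb/4$. Expanding the product and using Bernoulli's inequality,

$$\prod_i(1+2vh_i)\ge2v(T-m)(1+2v)^{m-1}\ge\frac{vmb}2\,\big(1+(m-1)v\big)^2.$$

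Integration gives $mc(\Omega_k)\le\pi\sqrt{2m/((m-1)b)}\le6/\sqrt b$. In both cases, Lemma 3(b) and Lemma 4(b) with relative error $1/6$ prove (12).

**Induction.** We show that for each $k\ge1$ the premise of (12) holds and $mM(\Omega_k)\succeq t_{k+1}A$, where $t_{k+1}\ge t_1/(5b)$ grows geometrically.

For $k=1$ we have $M\succeq t_1A$ and $R\preceq4W$. Lemma 7 gives

$$S(L^{(1)})\le8\kappa\delta,\qquad r\le32\kappa^2\delta,\qquad\beta\le4b.$$

Thus (11) allows $t_2=t_1/(5b)$.

Assume the assertion for $k$, and put $M=mM(\Omega_k)$ and $R=mR(\Omega_k)$. By (12), $R\preceq\ell I$. Since $5b\ell\ge1$,

$$\sum_{i\le d}\frac1{\lambda_i(M)+\ell}\le5b\delta.$$

Lemma 7 gives $S(L^{(k+1)})\le70\kappa\sqrt b\,\delta$ and $r\le490\kappa^2\delta$. Also $\operatorname{tr}(P_{L^{(k)\perp}}R)\le\operatorname{tr}(\Omega_kR)=m$. Lemma 7 and (7) therefore give

$$m\beta\le\operatorname{tr}(QR)\le m+\ell S(L^{(k)})\le m+490\kappa^2\delta.$$

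The denominator in (11) is thus at most $\gamma+2450\kappa^2\epsilon\le(1+\gamma)/2$. We may take

$$t_{k+2}=\frac{2(1-2\epsilon)}{1+\gamma}\,t_{k+1},$$

and this factor exceeds 1. The induction is complete. Lemma 7 gives $S(L^{(k)})\le2\ell d/(t_k\lambda_d(A))$ for $k\ge2$, which tends to zero geometrically. ∎
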